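# A Weyl Law for the Number of Linear Models in Multi-model Predictive Control of Parabolic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-model predictive control replaces a nonlinear process by a pool of affine models, and its robustness analysis presupposes that the pool is accurate. We determine how large the pool must be when the process is a partial differential equation. Consider a smooth second-order semilinear parabolic equation on a bounded $d$-dimensional domain, driven from rest by finitely many sampled, box-constrained inputs, with bounded response. We show that $M$ Jacobian linearisations reproduce the sampled dynamics to accuracy $b$ at every reachable state, where
$$\ln M\le (K+o(1))\,(\ln 1/b)^{(2d+2)/(d+2)}\qquad(b\to0).$$
The constant $K$ is explicit and does not depend on the nonlinearity. Among affine models valid on convex cells, both the exponent and the constant are optimal for scalar reaction–diffusion equations on boxes, $d\le3$. This requires a stable equilibrium, a reaction term with nonzero curvature there, and a controllability condition, which in one dimension holds for almost every placement of heating zones. We prove corresponding bounds on the number of quadratic programs needed to match the cost of nonlinear predictive control. When that cost is strongly convex, a pool with the same growth exponent also recovers its small-gain stability margin. The results rest on an asymptotic formula for the Kolmogorov entropy of the nonlinear reachable set.

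**Keywords:** piecewise affine models, model predictive control, distributed parameter systems, metric entropy, unstructured uncertainty.

## 1 Introduction

Nonlinear model predictive control (MPC) of a distributed parameter process is expensive. Multi-model MPC stores local linear models instead and solves one quadratic program (QP) per sample (Bonis et al., 2014). Petsagkourakis, Heath and Theodoropoulos (2018) gave input-to-output stability tests for such loops using integral quadratic constraints (IQCs). They build the pool by clustering and linearising simulated trajectories of a discretised partial differential equation (PDE), in the spirit of Rewieński and White (2003). The remaining error is assumed to be norm-bounded. Their two case studies use 14 and 18 models, with 10 and 32 states.

Whether this approach scales depends on how many models are needed to make the error small. Covering an $n$-dimensional state space gives a bound of order $b^{-n/2}$, which becomes useless as the mesh is refined. Other ways of avoiding nonconvex online optimisation (Mallick et al., 2024; Kamaldar, 2026) start from a given finite-dimensional model. To our knowledge, no matching upper and lower bounds on the pool size are known for a nonlinear PDE.

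The closest earlier results concern the entropy of attractors. Chepyzhov and Vishik (2002) bound the $\varepsilon$-entropy of a forced attractor by a multiple of $\ln(1/\varepsilon)$ plus the entropy of the forcing on a window of logarithmic length. For sampled inputs this gives $O(\ln^2(1/\varepsilon))$. Shirikyan (2008) uses the entropy of reachable sets to rule out exact controllability. We obtain an exponent below 2 in every dimension, together with the sharp constant.

Several ingredients are borrowed. Covering by repeated smoothing appears in Efendiev et al. (2000) and Koch et al. (2021). Trading bits against a prescribed decay rate is the idea behind estimation entropy (Liberzon and Mitra, 2018). The use of Taylor polynomials and algebraic counting follows Yomdin (1987), and the Dirichlet quotient argument is that of Bardos and Tartar (1973). Our main step is to balance the cost of describing the inputs against the cost of resolving the diffusion, scale by scale. The resulting bound matches a controllability determinant.

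### 1.1 Contributions

Let the diffusion operator have eigenvalues $\lambda_j\sim cj^p$, and let $m$ inputs be sampled with period $h$. Define
$$\kappa(s)=\Big(\frac{(p+1)ms}{ch}\Big)^{1/(p+1)},\qquad W(s)=\int_0^s\kappa(\sigma)\,d\sigma=\frac{p+1}{p+2}\,s\,\kappa(s).\tag{1}$$
For second-order diffusion $p=2/d$, so $W$ has exponent $4/3$, $3/2$ and $8/5$ in one, two and three dimensions. Under the assumptions below we prove the following.

1. The reachable set has $e^{-s}$-entropy at most $(1+o(1))W(s)$. Equality holds for smooth processes satisfying the controllability condition (A4) (Theorems 1 and 2).
2. For a smooth process, accuracy $b$ is achieved with $\ln M\le(1+o(1))W(\frac12\ln\frac1b)$. This is sharp for the reaction–diffusion processes of Section 3.2 under (A4), for models valid on convex cells (Theorem 3).
3. For a smooth process with a strongly convex MPC cost, cost error $b$ is achieved with $M$ QPs, where $\ln M\le(1+o(1))W(\frac14\ln\frac1b)$. This is sharp in the setting of item 2 when the regulated output is the first spatial mode and that mode is actuated (Theorem 4). The small-gain margin is also recovered (Theorem 5).

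The lower bounds concern accuracy. They do not say that stability alone requires a large pool.

### 1.2 Assumptions

The process evolves in a real Hilbert space $X$ according to
$$\dot x=-Ax+f(x,u).\tag{2}$$
The input is constant on each interval $[kh,(k+1)h)$. It lies in a compact box $\mathbb U\subset\mathbb R^m$ with $0$ in its interior. We always assume:

- **(A1)** $Ae_j=\lambda_je_j$ for an orthonormal basis $(e_j)$, with $0<\lambda_1\le\lambda_2\le\cdots$ and $\lambda_j\sim cj^p$, where $c,p>0$.
- **(A2)** $f(0,0)=0$, and for some $\alpha\in[0,1)$ the map $A^{-\alpha}f:X\times\mathbb R^m\to X$ is Lipschitz on bounded sets.
- **(A3)** The mild solutions starting at $0$ exist for all time and stay in one ball, for all admissible inputs.

The exponent $\alpha$ allows $f$ to contain convection terms. We call the process *smooth* if $A^{-\alpha}f$ is $C^\infty$ and each derivative is bounded on bounded sets.

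The lower bounds need one more condition, which involves only the linearisation at the origin.

- **(A4)** $\partial_xf(0,0)=0$, so the linearisation is $\dot x_j=-\lambda_jx_j+\beta_ju$ with rows $\beta_j\in\mathbb R^{1\times m}$. Let $B_j$ have rows $\beta_{j+1},\dots,\beta_{j+m}$. For some $q>0$ and all large $j$,
$$|\det B_j|\ge j^{-q},\qquad \lambda_{j+1}-\lambda_j\ge\begin{cases}j^{-q},&m=1,\\ j^{1/q},&m\ge2.\end{cases}$$

### 1.3 Structure of the paper

Sections 2 and 3 fix the notation and the model classes. Section 4 computes the entropy. Section 5 treats the model pool, Section 6 the controller and Section 7 robust stability. Section 8 constructs the pool, counts the scheduling variables and verifies (A4) for reactors. Section 9 concludes.

## 2 Notations

Norms in $X$ and in Euclidean spaces are written $|\cdot|$. The least number of closed balls of radius $\varepsilon$ covering a set $E$ is $\mathcal N(E,\varepsilon)$. An $\varepsilon$-net of $E$ is a subset of $E$ within distance $\varepsilon$ of every point of $E$. One exists with at most $\mathcal N(E,\varepsilon/2)$ points. The second difference of a map $G$ is
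$$\Delta_2G(x,x')=G(x)+G(x')-2G\big(\tfrac{x+x'}2\big).$$
The constant $C$ may change from line to line and is independent of the accuracy. We repeatedly use that $s=o(W(s))$, and that $s'\sim s$ implies $W(s')\sim W(s)$.

## 3 Piece-wise affine models

### 3.1 Sampled dynamics and model pools

Multiply $f$ by a smooth cut-off that equals one on a sufficiently large ball. This changes neither the admissible trajectories nor nearby ones. Let $\Phi_t(x,u)$ be the resulting flow under a constant input, and let $F=\Phi_h$.

Variation of constants, the bound $\|A^\alpha e^{-tA}\|\le t^{-\alpha}$ and the singular Gronwall inequality (Henry, 1981) give a constant $L$ such that, for $0\le t\le h$,
$$|\Phi_t(x,u)-\Phi_t(x',u')|\le L(|x-x'|+|u-u'|),\tag{3}$$
$$|\Phi_t(x,u)-\Phi_t(x',u)-e^{-tA}(x-x')|\le Lt^{1-\alpha}|x-x'|.\tag{4}$$
They also show that $F$ maps bounded sets into bounded subsets of $\operatorname{dom}A^{(1-\alpha)/2}$. For a smooth process, $F$ is $C^\infty$ and each derivative is bounded.

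The *operating set* $\mathcal R$ consists of all states reached from $0$ at sampling instants. Every controller that respects the input box keeps the sampled state in $\mathcal R$. Since the process can wait at the origin,
$$\mathcal R=F(\mathcal R\times\mathbb U).\tag{5}$$
In particular $\mathcal R$ is totally bounded. Put
$$\mathcal H(s)=\ln\mathcal N(\mathcal R,e^{-s}),\qquad \mathcal R(\delta)=\{F(x,0):x\in\mathcal R,\ |x|\le\delta\}\subset\mathcal R.$$

A *pool of accuracy $b$* consists of affine maps $F_i$ and convex cells $Z_i$ covering $\mathcal R\times\mathbb U$, with $|F-F_i|\le b$ on $Z_i$. Its least size is $M(b)$.

We also consider Jacobian pools with an arbitrary switching rule. Let $M_J(b)$ be the least number of linearisations of $F$, taken at points of $\mathcal R\times\mathbb U$, such that at every point of $\mathcal R\times\mathbb U$ one of them has error at most $b$.

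### 3.2 Reaction–diffusion processes

Let $\Omega=\prod_{i=1}^d(0,\ell_i)$ with $d\le3$, and consider
$$\partial_tz=D\nabla^2z+g(z)+\sum_{l=1}^mu_l\chi_l,\qquad z|_{\partial\Omega}=0.\tag{6}$$
Whenever we refer to (6), we assume that $D>0$, that the profiles $\chi_l$ are bounded, and that
$$g\in C^\infty,\qquad g(0)=0,\qquad g''(0)\ne0,\qquad \limsup_{|z|\to\infty}g(z)/z\le0.$$
We also assume that $A=-D\nabla^2-g'(0)$ is positive definite.

Let $\|\cdot\|$ be the $L^2(\Omega)$ norm, and let $\psi_j$ be the $L^2$-normalised sine eigenfunctions, with $\psi_1>0$. Take $X=\operatorname{dom}A^{7/8}$ with $|x|=\|A^{7/8}x\|$. This space embeds in $C(\overline\Omega)$, so the process is smooth and (A2) holds with $\alpha=7/8$. Weyl's law gives (A1) with
$$p=2/d,\qquad c=4\pi^2D(\omega_d|\Omega|)^{-2/d},$$
where $\omega_d$ is the volume of the unit ball. Comparison with large positive and negative multiples of $2\ell_1^2-y_1^2$ bounds $z$ uniformly. Variation of constants then gives (A3).

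## 4 Entropy of the operating set

### 4.1 Upper bound

**Lemma 1.** *Let $\eta>0$. For all sufficiently large real $n$, the image under $F(\cdot,u)$ of any ball of radius $\rho$ is covered by at most*
$$\exp\Big((1+\eta)\frac p{p+1}chn^{p+1}\Big)$$
*balls of radius $\rho e^{-chn^p}$. The threshold for $n$ is independent of the ball and of $u$.*

*Proof.* Fix $a\ge1$ and put $a'=a+\ln3$ and $\delta=e^{-a'}$. Divide the sampling period into $T=\lceil chn^p/a\rceil$ steps of length $\tau=h/T$. For large $n$ we have $L\tau^{1-\alpha}\le\delta$.

Let $E$ be the image of the unit ball under $e^{-\tau A}$. By (4), one step maps a ball of radius $\rho$ to within $\delta\rho$ of a translate of $\rho E$. Let $J=\#\{j:\tau\lambda_j\le a'\}$. The ellipsoid $E$ lies within $\delta$ of its section $E_J$ by the first $J$ coordinates.

All semiaxes of $E_J$ are at least $\delta$. The balls of radius $\delta/2$ around a maximal $\delta$-separated subset of $E_J$ therefore lie in $\frac32E_J$. Comparing volumes, the logarithm of the size of this subset is at most
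$$J\ln3+\sum_{j\le J}(a'-\tau\lambda_j)\sim n\Big(\frac{a'}a\Big)^{1/p}\Big(\ln3+\frac{pa'}{p+1}\Big),$$
where the asymptotics follow from (A1).

This subset yields a cover of the one-step image by balls of radius $3\delta\rho=e^{-a}\rho$. After $T$ steps the radius is at most $\rho e^{-chn^p}$, and the logarithm of the number of balls is at most
$$(1+o(1))\,chn^{p+1}\cdot\frac1a\Big(\frac{a'}a\Big)^{1/p}\Big(\ln3+\frac{pa'}{p+1}\Big).$$
The factor depending on $a$ tends to $p/(p+1)$ as $a\to\infty$. Choose $a$ large enough. ∎

**Theorem 1.** *Under (A1)–(A3), $\mathcal H(s)\le(1+o(1))W(s)$ as $s\to\infty$.*

*Proof.* Fix $\eta>0$. For large $s$ put $n=\kappa(s)$ and $s'=s+chn^p-\ln2$. Then $s'\sim s$.

Cover $\mathcal R$ optimally at radius $e^{-s}$. Take a net of $\mathbb U$ of radius $e^{-s'}/(2L)$, with at most $Ce^{ms'}$ points. Apply Lemma 1 to every ball and every input in the net. By (3) and (5),
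$$\mathcal H(s')\le\mathcal H(s)+(1+\eta)\frac p{p+1}chn^{p+1}+ms'+C.$$
Definition (1) says that $ms=chn^{p+1}/(p+1)$. Hence, for large $s$,
$$\mathcal H(s')-\mathcal H(s)\le(1+\eta)chn^{p+1}\le(1+2\eta)\kappa(s)(s'-s)\le(1+2\eta)\big(W(s')-W(s)\big).$$
Iterate $s\mapsto s'$ from a large starting value and sum. The iterates tend to infinity, their consecutive ratios tend to one, and $\mathcal H$ is nondecreasing. Thus $\limsup\mathcal H/W\le1+2\eta$. ∎

The box $\mathbb U$ contributes only a polynomial factor to covering numbers. Consequently both $\mathcal R$ and $\mathcal R\times\mathbb U$ have $\varepsilon$-nets that contain the origin and have size at most
$$\exp\big((1+o(1))W(\ln1/\varepsilon)\big).\tag{7}$$

### 4.2 Lower bound

Starting at rest, apply inputs $u_1,\dots,u_T$ and then one zero input. Denote the final state by $G_T(u_1,\dots,u_T)$. Let $n=mT$, and let $\pi$ extract the coordinates $j_0+1,\dots,j_0+n$. Let $\Gamma_T$ be the Jacobian of $\pi G_T$ at the origin.

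**Lemma 2.** *For a smooth process satisfying (A4), and a sufficiently large fixed $j_0$,*
$$\ln|\det\Gamma_T|\ge-(1+o(1))\frac{ch\,n^{p+2}}{m(p+1)(p+2)}\qquad(T\to\infty).$$

*Proof.* Put $\mu_j=e^{-h\lambda_j}$. The derivative of coordinate $j$ with respect to $u_t$ is
$$\frac{1-\mu_j}{\lambda_j}\,\mu_j^{T+1-t}\beta_j.$$
The fractions contribute $O(n\ln n)$ to the logarithm of the determinant, so we drop them.

Suppose $m=1$. The matrix is then a scaled Vandermonde matrix, whose determinant has modulus
$$\prod_j\mu_j|\beta_j|\prod_{i<j}(\mu_i-\mu_j).$$
By (A4), $\mu_i-\mu_j\ge\mu_in^{-q}/C$ for the indices involved. Therefore
$$\ln|\det\Gamma_T|\ge-h\sum_{i=1}^n(n+1-i)\lambda_{j_0+i}-O(n^2\ln n),$$
and (A1) gives the claim.

Suppose $m\ge2$. Group the modes into $T$ consecutive blocks of size $m$. Let $j(i)=j_0+(i-1)m$, let $\hat B_i=B_{j(i)}$, and let $E_i$ be the diagonal matrix of the $\mu_j$ in block $i$. Block $(i,t)$ of the matrix is $E_i^{T+1-t}\hat B_i$.

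Let $\theta_i$ be the geometric mean of the last $\mu_j$ of block $i$ and the first of block $i+1$. These numbers decrease with $i$. Put $w_t=\theta_1\cdots\theta_{t-1}$. Multiply block column $t$ by $w_t$, and multiply block row $i$ on the left by $(w_iE_i^{T+1-i}\hat B_i)^{-1}$. Block $(i,t)$ becomes
$$\frac{w_t}{w_i}\,\hat B_i^{-1}E_i^{\,i-t}\hat B_i.$$
The diagonal blocks are identities. By the gap condition, the other blocks have norm at most
$$\|\hat B_i\|\,\|\hat B_i^{-1}\|\exp\big(-\tfrac h2\,j(i)^{1/q}|t-i|\big).$$
Since $|\beta_j|\le C\lambda_j^\alpha$, (A4) bounds the condition number by a power of $j(i)$.

For large $j_0$, the off-diagonal norms in each block row therefore sum to at most $1/2$. Every eigenvalue of the scaled matrix then has modulus at least $1/2$. The factors $w_i$ cancel in the determinant, so the unscaled determinant has modulus at least
$$2^{-n}\prod_{i=1}^T(\det E_i)^{T+1-i}|\det\hat B_i|.$$
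Its logarithm is $-(1+o(1))\frac hm\sum_{j\le n}(n-j)cj^p$, as required. ∎

The linearisation approximates $G_T$ only for inputs too small to give the sharp constant. We therefore use a Taylor polynomial of high degree.

**Theorem 2.** *For a smooth process satisfying (A1)–(A4), and every $\eta\in(0,1)$,*
$$\ln\mathcal N\big(\mathcal R(e^{-\eta s}),e^{-s}\big)\ge(1-4\eta-o(1))W(s).\tag{8}$$
*In particular, $\mathcal H(s)\sim W(s)$.*

*Proof.* Take $T=\lfloor\kappa(s)/m\rfloor$, so that $n\sim\kappa(s)$ and $n=o(s)$. Put $\delta=e^{-2\eta s}$ and $Q=[-\delta,\delta]^n$. For large $s$, inputs in $Q$ are admissible. By (3) they produce states of norm at most $e^{O(T)}\delta\le e^{-\eta s}$. Thus $G_T(Q)\subset\mathcal R(e^{-\eta s})$.

Fix an integer $\nu\ge1/\eta$, and let $P:\mathbb R^n\to\mathbb R^n$ be the Taylor polynomial of degree $\nu$ of $\pi G_T$ at zero. The map $G_T$ is built from $T+1$ compositions of maps with uniformly bounded derivatives. By the chain rule, its derivative of order $\nu+1$ has norm $e^{O(T)}$. Hence, on $Q$ and for large $s$,
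$$|\pi G_T-P|\le e^{O(T)}(\sqrt n\,\delta)^{\nu+1}\le e^{-s}.$$
Writing $\mathcal N$ for the covering number in (8), we obtain
$$\operatorname{vol}P(Q)\le\mathcal N\,(4e^{-s})^n.\tag{9}$$

By Bézout's theorem, an equation $P(u)=y$ has at most $\nu^n$ solutions with nonsingular Jacobian. The area formula gives
$$\int_Q|\det P'|\le\nu^n\operatorname{vol}P(Q).\tag{10}$$

A univariate polynomial $R$ of degree at most $l$ satisfies
$$|R(0)|\le\frac{(l+1)^2}{2\delta}\int_{-\delta}^{\delta}|R|,$$
as one sees by expanding in Legendre polynomials, which are bounded by one. Apply this in each variable to $\det P'$, whose degree is at most $\nu n$. Since $P'(0)=\Gamma_T$,
$$\int_Q|\det P'|\ge|\det\Gamma_T|\Big(\frac{2\delta}{(\nu n+1)^2}\Big)^n.\tag{11}$$

Combining (9)–(11) with Lemma 2 and (1),
$$\ln\mathcal N\ge(1-2\eta)ns-(1+o(1))\frac{ns}{p+2}-O(n\ln n).$$
As $ns\sim\frac{p+2}{p+1}W(s)$, this proves (8). Letting $\eta\to0$ and using Theorem 1 gives $\mathcal H\sim W$. ∎

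## 5 Size of the model pool

### 5.1 Curvature of the sampled dynamics

A large operating set forces a large pool only if the dynamics are curved along it. For process (6), define
$$Y_u(x)=\int_\Omega F(x,u)\,\psi_1.$$

**Lemma 3.** *For process (6) there are $\delta_0,q_0>0$ with the following property. If $b$ is small, $x,x'\in\mathcal R(\delta_0)$, $|u|\le\delta_0$ and $|x-x'|\ge b$, then*
$$|x-x'|^2\le(\ln1/b)^{q_0}\,\operatorname{sign}(g''(0))\,\Delta_2Y_u(x,x').$$

*Proof.* Replacing $z$ by $-z$, assume $g''(0)>0$. Choose $\delta_0$ so small that all solutions below take values in a bounded interval on which $g''\ge g''(0)/2$. Put $S=\ln(1/b)$.

By the definition of $\mathcal R(\delta_0)$, there are small solutions $z,z'$ on $[-h,h]$ passing through $x,x'$ at time zero. Both have input $0$ before that time and input $u$ afterwards. Their difference $v$ satisfies $\dot v=-Av+av$, where $a$ is a function with $|a|\le C$.

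*Step 1: a low mode carries the difference.* On $[-h,0]$ we have $v\neq0$ by forward uniqueness. Put $\Lambda=\|A^{1/2}v\|^2/\|v\|^2$. With $L^2$ inner products,
$$\dot\Lambda=\frac{-2\|Av-\Lambda v\|^2+2\langle Av-\Lambda v,av\rangle}{\|v\|^2}\le C,\qquad\Big|\frac d{dt}\ln\|v\|+\Lambda\Big|\le C.\tag{12}$$
Variation of constants gives
$$|v(0)|\le C\tau^{-7/8}\|v(-\tau)\|\qquad(0<\tau\le h).\tag{13}$$

Taking $\tau=h/2$ shows that $\|v(-h/2)\|\ge b/C$. Also $\|v(-h)\|\le C$. The second inequality of (12) then gives $\Lambda\le CS$ somewhere in $[-h,-h/2]$. The first extends this bound to all of $[-h/2,0]$.

It follows that $\|v(-1/S)\|\le C\|v(0)\|$, and (13) gives $|v(0)|\le CS\|v(0)\|$. Moreover, at least half of $\|v(0)\|^2$ lies in the $O(S^{d/2})$ modes with $\lambda_j\le2\Lambda(0)$. Writing $v_j=\int v\psi_j$, we find an index $j$ with
$$\lambda_j\le CS,\qquad |x-x'|\le CS^{1+d/4}|v_j(0)|.\tag{14}$$

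*Step 2: convexity detects the difference.* Let $\bar z$ be the solution on $[0,h]$ from $(x+x')/2$ with input $u$. Then $\zeta=z+z'-2\bar z$ vanishes at time zero and satisfies
$$\partial_t\zeta=D\nabla^2\zeta+\tilde a\zeta+\Delta_2g(z,z'),\qquad |\tilde a|\le C,\qquad\Delta_2g(z,z')\ge\tfrac18g''(0)v^2.$$
The maximum principle gives $\zeta\ge0$. Multiplying by $\psi_1$, integrating and applying Gronwall's inequality yields
$$I:=\int_0^h\!\!\int_\Omega v^2\psi_1\le C\int_\Omega\zeta(h)\psi_1=C\Delta_2Y_u(x,x').\tag{15}$$

*Step 3: comparison.* The inequality $|\sin n\theta|\le n\sin\theta$ on $[0,\pi]$ gives $|\psi_j|\le C\lambda_j^{d/2}\psi_1$. Since $\dot v_j=-\lambda_jv_j+\int av\psi_j$, the Cauchy–Schwarz inequality gives
$$|v_j(0)|\le\int_0^h\big(|v_j|/h+|\dot v_j|\big)\,dt\le C\lambda_j^{1+d/2}I^{1/2}.$$
Together with (14) and (15), this proves the lemma. ∎

### 5.2 The number of sub-models

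**Theorem 3.** *Assume (A1)–(A3) and let $b\to0$.*

1. *For every smooth process, $\ln M(b)$ and $\ln M_J(b)$ are at most $(1+o(1))W(\frac12\ln\frac1b)$.*
2. *For process (6) under (A4),*
$$\ln M(b)\sim W\big(\tfrac12\ln\tfrac1b\big).$$
3. *Suppose in addition that $g$ is convex, or concave, on an open interval containing all values of the admissible solutions. Then $M_J(b)$ has the same logarithmic asymptotics.*

*Proof.* (1) A linearisation has error at most $C\varepsilon^2$ on the ball of radius $\varepsilon$ around its base point. Use the net (7) with $C\varepsilon^2=b$.

(2) Define $s$ by $e^{-s}=\sqrt b\,(\ln1/b)^{q_0}$, so that $s\sim\frac12\ln\frac1b$. Fix $\eta\in(0,1)$. Suppose that $x,x'\in\mathcal R(e^{-\eta s})$ and that $(x,0)$ and $(x',0)$ lie in the same cell. Their midpoint lies there too, and affine maps have zero second difference. Hence $|\Delta_2Y_0(x,x')|\le Cb$.

Lemma 3 gives $|x-x'|\le e^{-s}$ for small $b$. Thus
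$$M(b)\ge\mathcal N\big(\mathcal R(e^{-\eta s}),e^{-s}\big).$$
Apply (8) and let $\eta\to0$.

(3) Assume that $g$ is convex, the other case being symmetric. Let $z_i$ be the solution along which $F_i$ is linearised, and let $z$ be a small solution. The difference between $z$ and its linearised prediction starts at zero. It solves a linear parabolic equation with source
$$g(z)-g(z_i)-g'(z_i)(z-z_i)\ge0.$$
By the maximum principle, $F\ge F_i$ pointwise on $\Omega$ for arguments near the origin.

Suppose that $F_i$ has error at most $b$ at $(x,0)$ and $(x',0)$. Its error at the midpoint is nonnegative, so $\Delta_2Y_0(x,x')\le Cb$. The proof of (2) now applies unchanged. ∎

### 5.3 Integral quadratic constraints for the model error

The matrix inequalities of Petsagkourakis et al. (2018) involve sub-models without offsets and an error of bounded gain. Such a description exists with the same growth exponent.

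**Corollary 1.** *For a smooth process there are linear maps $F_i$, and convex cells covering $\mathcal R\times\mathbb U$, such that $|F(\xi)-F_i\xi|\le b|\xi|$ on cell $i$. Their number satisfies $\ln M\le(1+o(1))W(\ln\frac1b)$. Along every admissible trajectory $\xi=(x,u)$, the model error $w$ therefore satisfies the hard IQC*
$$\sum_{k=0}^T\big(b^2|\xi(k)|^2-|w(k)|^2\big)\ge0\qquad\text{for all }T.$$
*For process (6) under (A4), every such family has $\ln M\ge(1-o(1))W(\frac12\ln\frac1b)$.*

*Proof.* Take an $\varepsilon$-net $\{\xi_i\}$ as in (7), with $\xi_0=0$. Intersect each Voronoi cell with the ball of radius $\varepsilon$ around its centre. On the resulting cell, $|\xi-\xi_i|\le\min(\varepsilon,|\xi|)$.

Put $E(\xi)=F(\xi)-F'(0)\xi$, and define
$$F_0=F'(0),\qquad F_i\xi=F'(0)\xi+E(\xi_i)\frac{\langle\xi_i,\xi\rangle}{|\xi_i|^2}\quad(i\ne0).$$
The map $F-F_i$ vanishes at $\xi_i$. Its derivative has norm at most $C|\xi|$ on the segment from $\xi_i$ to $\xi$. The error is thus at most $C\varepsilon|\xi|$, and we take $C\varepsilon=b$.

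For the lower bound, intersect the cells with a ball containing $\mathcal R\times\mathbb U$. This gives a pool of accuracy $Cb$, to which Theorem 3 applies. ∎

## 6 Model predictive control

Fix a horizon $N$, a weight $r>0$ and a bounded linear output map $\mathcal C$. Nonlinear MPC minimises
$$J(x,U)=\sum_{k=1}^N|\mathcal Cx(k)|^2+r|U|^2,\qquad U\in\mathbb U^N,$$
where $x(k)$ is predicted by $F$ from $x(0)=x$.

A *multi-model MPC* assigns a QP to each member of a finite family of convex cells covering $\mathcal R$:
$$\phi_i(x)=\arg\min_{U\in\mathbb U^N}\tfrac12U^\top H_iU-U^\top\theta_i(x).\tag{16}$$
Here $H_i\succ0$ and $\theta_i$ is affine. Controllers that freeze one affine model over the horizon have this form.

Let $M_c(b)$ be the least number of QPs for which
$$J(x,\phi_i(x))\le\min_UJ(x,U)+b\quad\text{throughout cell }i.$$
We call the cost *strongly convex* if $\nabla_U^2J\succeq\sigma I$ on $\mathcal R\times\mathbb U^N$ for some $\sigma>0$. For a smooth process this holds whenever $r$ is large enough, because $\nabla_U^2J-2rI$ is bounded there.

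**Theorem 4.** *Let the process be smooth, assume (A1)–(A3), and let $b\to0$.*

1. *For every $r>0$, $\ln M_c(b)\le(1+o(1))W(\ln\frac1b)$.*
2. *If the cost is strongly convex, $\ln M_c(b)\le(1+o(1))W(\frac14\ln\frac1b)$.*
3. *For process (6) under (A4), with $\mathcal Cx=\int x\psi_1$ and $\beta_1\ne0$, and for every $r>0$,*
$$\ln M_c(b)\ge(1-o(1))W\big(\tfrac14\ln\tfrac1b\big).$$

*Proof.* (1) On bounded sets, $J$ is Lipschitz in $x$ uniformly in $U$. An optimal plan $U_i$ at $x_i$ is therefore $C\varepsilon$-optimal within distance $\varepsilon$ of $x_i$. It has the form (16) with $H_i=I$ and $\theta_i=U_i$. Apply (7).

(2) We use local QP approximations, as in Johansen (2002). Strong convexity persists on a uniform neighbourhood of $\mathcal R$, so the minimiser $\phi^*(x)$ is unique and Lipschitz there. At each point $x_i$ of an $\varepsilon$-net, let $H_iU-\theta_i(x)$ be the linearisation of $\nabla_UJ$ at $(x_i,\phi^*(x_i))$. Write
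$$\rho_i(x,U)=\nabla_UJ(x,U)-H_iU+\theta_i(x).$$

Let $|x-x_i|\le\varepsilon$, $U^*=\phi^*(x)$ and $U=\phi_i(x)$. Adding the two optimality inequalities gives $\sigma|U-U^*|\le|\rho_i(x,U^*)|$. Hence
$$|\phi_i(x)-\phi^*(x)|\le C|x-x_i|^2.\tag{17}$$
Convexity of $J$ and optimality of $U$ in (16) now yield
$$J(x,U)-J(x,U^*)\le\langle\nabla_UJ(x,U),U-U^*\rangle\le\langle\rho_i(x,U),U-U^*\rangle\le C\varepsilon^4.$$
Apply (7) with $C\varepsilon^4=b$.

(3) Put $b_1=\sqrt b$. Every $b$-optimal plan satisfies $r|U|^2\le J(x,0)+b\le C|x|^2+b$. For small $x$ and $b$, such plans lie in a fixed neighbourhood of zero on which $\nabla_U^2J\succeq rI$. The minimiser is therefore unique and interior, and it satisfies $|\phi^*(x)|\le C|x|$. Every $b$-optimal plan lies within $Cb_1$ of it.

Let $\mathbf Y(x,U)\in\mathbb R^N$ collect the predicted outputs, and put $G=\partial_U\mathbf Y$. At the origin, $G$ is block triangular and its diagonal rows are nonzero multiples of $\beta_1$. Hence $G$ has full row rank nearby. The stationarity condition $G^\top\mathbf Y+rU=0$ then gives
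$$Y_{u_0}(x)=\Theta(x,U)U\quad\text{at }U=\phi^*(x).\tag{18}$$
Here $u_0$ is the first move of $U$, and $\Theta$ is the first row of $-r(GG^\top)^{-1}G$. The function $\Theta$ is smooth near the origin.

Each $\phi_i$ is affine on at most $3^{mN}$ convex sets covering $X$. Subdivide further using the preimages of cubes of side $b_1$. This splits each cell into $O(b_1^{-mN})$ convex pieces, on each of which $\phi_i$ varies by at most $Cb_1$. Near the origin, $\phi^*$ then also varies by at most $Cb_1$ on each piece.

Define $s$ by $e^{-s}=\sqrt{b_1}(\ln1/b_1)^{q_0}$. Fix $\eta\in(0,1)$ and put $\delta=e^{-\eta s}$. Take $x,x'\in\mathcal R(\delta)$ in one piece, and fix $U=\phi^*(x)$. With this $U$, equation (18) holds up to an error $Cb_1$ at $x$, at $x'$ and at their midpoint. Since $|U|\le C\delta$,
$$|\Delta_2Y_{u_0}(x,x')|\le Cb_1+C\delta|x-x'|^2.$$
Apply Lemma 3 with $b_1$ in place of $b$. The last term can be absorbed because $\delta(\ln1/b_1)^{q_0}\to0$. We obtain $|x-x'|\le e^{-s}$, and so
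$$Cb_1^{-mN}M_c(b)\ge\mathcal N\big(\mathcal R(e^{-\eta s}),e^{-s}\big).$$
Here $s\sim\frac14\ln\frac1b$, and the polynomial factor is negligible. Apply (8) and let $\eta\to0$. ∎

## 7 Robust stability

Let $\phi_0$ denote the first move of a controller $\phi$, and let $\operatorname{sat}$ be the projection onto $\mathbb U$. Consider the PDE in closed loop with an actuator perturbation $w$:
$$x(k+1)=F\big(x(k),\operatorname{sat}(\phi_0(x(k))+w(k))\big),\qquad x(0)=0.$$
Write $\|\cdot\|_T$ for the $l_2$ norm over $0\le k\le T$. The *small-gain margin* of the loop is
$$\mu(\phi)=\inf\frac{\|w\|_T}{\|x\|_T},$$
where the infimum runs over all $w$ and $T$ with $\|x\|_T>0$.

Suppose that $w=\Delta(x)+w'$, where the unstructured uncertainty satisfies $\|\Delta(x)\|_T\le\gamma\|x\|_T$ with $\gamma<\mu(\phi)$. Then $\|x\|_T\le\|w'\|_T/(\mu(\phi)-\gamma)$, so the loop is input-to-output stable.

**Theorem 5.** *Let the process be smooth and the cost strongly convex. There is a multi-model MPC $\phi$ with $M$ QPs such that*
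$$|\mu(\phi)-\mu(\phi^*)|\le b,\qquad\ln M\le(1+o(1))W(\ln1/b).$$

*Proof.* Use the QPs of Theorem 4(2) on an $\varepsilon$-net containing the origin, and always select a nearest centre. By (17),
$$|\phi(x)-\phi^*(x)|\le C\varepsilon|x|\qquad(x\in\mathcal R).$$
Choose $C\varepsilon=b$. Both loops remain in $\mathcal R$. A trajectory of either loop with perturbation $w$ is therefore a trajectory of the other with perturbation $w+e$, where $\|e\|_T\le b\|x\|_T$. Taking infima in both directions proves the claim. ∎

## 8 Applications

### 8.1 Construction of the models

For an incrementally stable process, the centres can be found from a simulator alone. The following greedy search uses the approximation argument familiar from symbolic models (Pola et al., 2008).

**Algorithm 1.**

1. Choose an $\varepsilon$-net $\mathbb U_\varepsilon$ of $\mathbb U$ with $O(\varepsilon^{-m})$ points, and set $\mathcal P=\{0\}$.
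2. Take a pair $(x,u)\in\mathcal P\times\mathbb U_\varepsilon$ that has not been simulated, and compute $F(x,u)$.
3. Add this state to $\mathcal P$ if its distance from $\mathcal P$ exceeds $\varepsilon$.
4. Repeat steps 2 and 3 until no pair remains.

**Proposition 1.** *Suppose that trajectories starting in $\mathcal R$ with a common admissible input satisfy $|x(k)-x'(k)|\le C_0a^k|x(0)-x'(0)|$, where $0<a<1$. Then Algorithm 1 stops after at most $\exp((1+o(1))W(\ln1/\varepsilon))$ simulator calls and returns a $C\varepsilon$-net of $\mathcal R$.*

*Proof.* The points of $\mathcal P$ lie in $\mathcal R$ and are more than $\varepsilon$ apart. Hence $|\mathcal P|\le\mathcal N(\mathcal R,\varepsilon/2)$, and Theorem 1 bounds the number of calls.

After termination, every admissible input sequence has a companion sequence $\hat x(k)\in\mathcal P$ with $\hat x(0)=0$ and
$$|\hat x(k+1)-F(\hat x(k),u(k))|\le(1+L)\varepsilon.$$
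Propagating these errors and summing gives $|x(k)-\hat x(k)|\le C_0(1+L)\varepsilon/(1-a)$. ∎

The algorithm thus attains the upper bounds of Theorems 3–5 without using the spectrum of $A$.

### 8.2 Scheduling variables

The active model can be selected from a few accurate linear measurements. The proof adapts the random projection argument of Hunt and Kaloshin (1999).

**Proposition 2.** *Under (A1)–(A3) there is $\theta>1$ such that, for small $\varepsilon$, some linear map $\Pi:X\to\mathbb R^n$ with $\|\Pi\|\le1$ and $n=O((\ln1/\varepsilon)^{1/(p+1)})$ satisfies*
$$x,x'\in\mathcal R,\quad|\Pi(x-x')|\le\varepsilon^\theta\quad\Longrightarrow\quad|x-x'|\le\varepsilon.$$
*For a smooth process satisfying (A4), this order of $n$ is necessary for every fixed $\theta$.*

*Proof.* Put $s=\ln(1/\varepsilon)$. The set $\mathcal R$ is bounded in $\operatorname{dom}A^{(1-\alpha)/2}$. It therefore lies within $\varepsilon/8$ of the span $V$ of the first $J$ modes, where $J\le\varepsilon^{-2q_1}$ for a fixed $q_1>0$. Take $\theta=q_1+3$ and $n=\lceil3W(\theta s)/s\rceil$.

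Let the rows of $\sqrt n\,\Pi$ be independent uniformly distributed unit vectors in $V$. If the projection of $v$ on $V$ has norm at least $\varepsilon/2$, then for small $\varepsilon$
$$\Pr\big(|\Pi v|\le3\varepsilon^\theta\big)\le\big(C\sqrt{nJ}\,\varepsilon^{\theta-1}\big)^n\le\varepsilon^n.$$
By (7), $\mathcal R$ has an $\varepsilon^\theta$-net with at most $\exp((2+o(1))W(\theta s))$ pairs. A union bound gives one $\Pi$ with $|\Pi v|>3\varepsilon^\theta$ for all such differences $v$ of net points.

If $|x-x'|>\varepsilon$, the difference of the nearest net points is of this kind. Hence $|\Pi(x-x')|>\varepsilon^\theta$.

Conversely, covering $\Pi\mathcal R$ by sets of diameter $\varepsilon^\theta$ gives $\mathcal H(s)\le n(\theta s+C)$. Theorem 2 completes the proof. ∎

### 8.3 Reactors with heating zones

**Proposition 3.** *Process (6) satisfies (A4), and $\beta_1\ne0$, in each of the following cases.*

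1. *$\Omega=(0,1)$, $m$ is arbitrary, and $\chi_l$ is the indicator of $(y_{l-1},y_l)$, for almost every choice of $0=y_0<y_1<\dots<y_m<1$.*
2. *$d\in\{2,3\}$, $m=1$, and $\chi_1$ is the indicator of $\prod_i(0,a_i\ell_i)$, for almost all side lengths $\ell_i$ and ratios $a_i\in(0,1)$.*

*Proof.* Positivity of $\psi_1$ gives $\beta_1\ne0$.

(1) The eigenvalue gaps are $D\pi^2(2j+1)$. Up to unimodular column operations and row factors bounded above and below by powers of $j$, the matrix $B_j$ is
$$\big[1-\cos((j+i)\pi y_l)\big]_{i,l=1}^m.$$
We use the inequality of Nazarov (1993). If a trigonometric polynomial $P$ has at most $n+1$ nonzero Fourier coefficients $\hat P_i$, and $E\subset[0,2\pi]$ has positive measure, then
$$\sum_i|\hat P_i|\le(C/|E|)^n\sup_E|P|,$$
where $C$ is an absolute constant.

Let $d_l$ be the leading minor of order $l$, with $d_0=1$. As a function of $\pi y_l$, it has at most $2m+1$ nonzero Fourier coefficients, and their moduli sum to at least $|d_{l-1}|$. By Fubini's theorem, the set on which $|d_l|<j^{-4m}|d_{l-1}|$ has measure $O(j^{-2})$. The Borel–Cantelli lemma gives $|d_m|\ge j^{-4m^2}$ for all large $j$, almost everywhere.

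(2) Index the modes by vectors $\mathbf n$ of positive integers. Up to polynomial factors, the input coefficient is $\prod_i(1-\cos\pi n_ia_i)$. For almost every $a_i$, its $i$th factor is at least a positive constant times $n_i^{-4}$.

For $\mathbf n\ne\mathbf n'$, consider the inequality
$$\Big|\sum_i\ell_i^{-2}(n_i^2-n_i'^2)\Big|\le(|\mathbf n|+|\mathbf n'|)^{-2d-1}.$$
Within any bounded set of parameters $(\ell_i^{-2})$, it holds on a set whose measure is at most a constant times its right-hand side. These measures are summable. The Borel–Cantelli lemma gives the polynomial gap condition. ∎

For the one-dimensional reactor, and almost every placement of its $m$ zones, Theorem 3 therefore reads
$$\boxed{\ \ln M(b)\sim\frac34\Big(\frac{3m}{\pi^2Dh}\Big)^{1/3}\Big(\frac12\ln\frac1b\Big)^{4/3}.\ }$$
The reaction term does not appear. The number of scheduling variables in Proposition 2 grows only as the cube root of the logarithm of the accuracy.

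## 9 Conclusions and Future work

Smooth parabolic processes with finitely many sampled inputs and bounded response admit accurate model pools whose size involves no spatial mesh. The size is at most quasi-polynomial in the inverse accuracy. For the reactors of Section 8.3 it is superpolynomial, and the leading term of its logarithm is known exactly. A pool with the same growth exponent provides a norm-bounded model error. For strongly convex costs, such a pool also recovers the small-gain margin of nonlinear MPC.

The results are asymptotic. The $o(1)$ terms depend on the nonlinearity, so the formulas are not numerical estimates at a given tolerance. Three questions remain open:

- Does the lower bound on the pool size extend to coupled systems of equations?
- Can fitted affine models do better if they need to be accurate only on the reachable set?
- How many models are needed for stabilisation alone?
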